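# Matching Lower Bounds for Constant-Step DiMA with Standard Gossip in Decentralized Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of DiMA, the decentralized method of Cai, Alghunaim, and Sayed for nonconvex Polyak–Łojasiewicz (PL) minimax problems. With standard gossip, it is known to reach an $\varepsilon$-stationary point of the value function in $\mathcal O\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$ rounds and $\mathcal O(\kappa^3\varepsilon^{-3})$ oracle calls. Here $\kappa$ is the condition number and $1-\lambda$ is the spectral gap. We show that neither retuning nor a sharper analysis can lower these orders in the settings below. The results assume large $\kappa$, small $\varepsilon$, and constant step sizes obeying mild ordering and size conditions.

1. On every network with a transitive symmetry and $\lambda\ge1/2$, DiMA needs $\Omega\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$ rounds. This holds for any momentum parameter and any number of local steps, even with exact oracles. The same bound holds for unnormalized gradient-tracking descent–ascent.
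2. With one local step, DiMA needs $\Omega(\kappa^3\varepsilon^{-3})$ oracle calls even under exact averaging.
3. With exact oracles and vanishing steps, the largest safe primal-to-dual step ratio has order $1/\kappa$ under the PL condition, but order $1/\sqrt\kappa$ under strong concavity.

The main construction is a quadratic problem on which model disagreement and tracker disagreement sustain each other forever.

## I. Introduction

Decentralized minimax optimization asks $K$ agents, each communicating only with its neighbors, to solve

$$\min_x\max_y\ J(x,y)\triangleq\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k).\tag{1}$$

We consider costs that may be nonconvex in $x$ and satisfy a PL condition in $y$. The goal is a point at which the value function $P(x)=\max_yJ(x,y)$ has gradient norm at most $\varepsilon$.

Cai, Alghunaim, and Sayed [1] proposed DiMA for this problem. It combines local updates, Hessian-corrected momentum, momentum tracking, and normalized steps. Its guarantees exceed the known general lower bounds by polynomial factors in $\kappa$ and $1/(1-\lambda)$; see Table I.

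There are reasons to suspect slack in these guarantees. The analysis charges the worst possible consensus error at every round, although tracking is designed to remove the bias caused by disagreement. It also assumes a Lipschitz Hessian, which often permits rates faster than $\varepsilon^{-2}$. This raises the following question.

**Q1:** *Can a different tuning, or a sharper analysis, improve the complexity of DiMA?*

For standard gossip and the constant tunings of Definition 1, the answer is negative in the worst case. The difficulty is to obtain the *product* $\kappa^2\cdot\varepsilon^{-2}\cdot(1-\lambda)^{-1}$ against all six hyperparameters at once, with a Hessian Lipschitz constant that stays fixed as $\varepsilon\to0$.

**Table I.** Bounds for stationarity of the value function. The first three rows concern general classes of algorithms and do not assume a Lipschitz Hessian.

| Reference | Methods | Setting | Bound |
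|---|---|---|---|
| [2] | Deterministic first-order | Centralized, PL | $\Omega(\kappa\varepsilon^{-2})$ calls |
| [4] | Zero-respecting | Centralized, strongly concave, averaged smoothness | $\Omega(\kappa^{3/2}\varepsilon^{-3})$ calls |
| [5] | Zero-respecting gossip | Decentralized minimization | $\Omega(\varepsilon^{-2}/\sqrt{1-\lambda})$ rounds |
| [1] | DiMA | PL, $K\varepsilon\le\kappa(1-\lambda)$ | $\mathcal O\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$ rounds, $\mathcal O(\kappa^3\varepsilon^{-3})$ calls |
| **Theorems 1, 2** | DiMA; unnormalized tracking | PL, transitive network, $\lambda\ge\frac12$ | $\Omega\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$ rounds |
| **Theorem 3** | DiMA, one local step | PL, exact averaging | $\Omega(\kappa^3\varepsilon^{-3})$ calls |

### A. Related works

**Lower bounds for classes of algorithms.** Pan and Li [2] proved that deterministic nonconvex–PL problems require $\Omega(\kappa\varepsilon^{-2})$ gradients, matching smoothed descent–ascent [3]. Stochastic and decentralized bounds appear in [4], [5]. Our bounds are larger, but they concern specific recursions.

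**Limits of descent–ascent.** The closest work is that of Ha [6], who gave tight lower bounds for centralized, unnormalized stochastic gradient descent–ascent (GDA) under the PL condition. There, insufficient timescale separation prevents convergence, while large separation slows progress. We follow this division into cases and do not claim the phenomenon for unnormalized GDA as new. Li et al. [7] obtained a necessary step ratio for GDA from a quadratic example, which we adapt in Theorem 4(iii). Mourrat [8] showed that PL conditions do not guarantee convergence of the GDA flow. Rotating orbits were used as counterexamples for the heavy-ball method in [9]. These works do not treat normalized tracking over a network.

**Limits of gradient tracking.** Alghunaim, Cai, and Sayed [10] proved sharp spectral lower bounds for stochastic gradient tracking in strongly convex minimization. Their mechanism is amplification of gradient noise. Ours needs no noise and occurs with positive semidefinite (PSD) mixing matrices.

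### B. Contributions

- We determine the communication complexity of DiMA with standard gossip on transitive networks with $\lambda\ge1/2$, in the accuracy regime of [1] (Theorem 1 and Corollary 1). The lower bound holds for the best iterate, and removing normalization does not avoid it (Theorem 2).
- We match the oracle bound of [1] for one local step and exact averaging (Theorem 3).
- We show that the ratio $\eta_x/\eta_y=\mathcal O(1/\kappa)$ used in [1] is necessary under the PL condition. In the noiseless small-step limit, strong concavity raises the threshold to order $1/\sqrt\kappa$ (Theorem 4).

**Notation.** We write $z=\operatorname{col}\{x,y\}$, $\mathcal N(v)=v/\|v\|$, and $\mathcal N(0)=0$. The indices $k,i,n$ denote the agent, outer iteration, and local step. The subscript $c$ denotes the average over agents. The letters $c,C$ denote positive universal constants.

## II. Technical Preliminaries

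A *problem* consists of the local losses and a common deterministic starting point $z_0$. We use the assumptions of [1], with every constant except $\kappa$ set to one.

**Assumption 1 (Smoothness).** Each $J_k$ has a $1$-Lipschitz gradient and a $1$-Lipschitz Hessian.

**Assumption 2 (Noise).** Samples are independent. The derivatives $\nabla Q_k$ and $\nabla^2Q_k$ are unbiased and have mean-square error at most one.

**Assumption 3 (PL condition).** The maximum defining $P$ is attained, $P^\star=\inf P$ is finite, and

$$\|\nabla_yJ(x,y)\|^2\ge2\nu\,[P(x)-J(x,y)],\qquad\nu=1/\kappa.$$

**Assumption 4 (Initialization).** The quantities $P(x_0)-P^\star$, $P(x_0)-J(z_0)$, and $\max_k\|\nabla J_k(z_0)-\nabla J(z_0)\|$ are at most one.

Let $\mathcal P_\kappa$ be the class of problems satisfying Assumptions 1–4. The oracles are *exact* if $Q_k=J_k$. The mixing matrix $A=[a_{kj}]$ is symmetric, primitive, PSD, and doubly stochastic, and $\lambda=\|A-\mathbf 1\mathbf 1^\top/K\|$.

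DiMA with standard gossip starts from $z_{k,0}=z_{k,-1,n}=z_0$ and $u_{k,-1}=m_{k,-1}=\nabla Q_k(z_0;\xi_{k,-1})$. With $z_{k,i,0}=z_{k,i}$ and $g_{k,i,n}=\nabla Q_k(z_{k,i,n};\xi_{k,i,n})$, it runs

$$
\begin{aligned}
z_{k,i,n+1}&=z_{k,i,n}+\operatorname{col}\{-\bar\eta_x\mathcal N(g^x_{k,i,n}),\ \bar\eta_y\mathcal N(g^y_{k,i,n})\},\\
m_{k,i}&=(1-\beta)\Big[m_{k,i-1}+\frac1N\sum_{n=0}^{N-1}\nabla^2Q_k(z_{k,i,n};\xi_{k,i,n})(z_{k,i,n}-z_{k,i-1,n})\Big]+\frac\beta N\sum_{n=0}^{N-1}g_{k,i,n},\\
u_{k,i}&=\sum_ja_{kj}\,(u_{j,i-1}+m_{j,i}-m_{j,i-1}),\\
z_{k,i+1}&=\sum_ja_{kj}\big(z_{j,i}+\operatorname{col}\{-\eta_x\mathcal N(u^x_{j,i}),\ \eta_y\mathcal N(u^y_{j,i})\}\big).
\end{aligned}\tag{2}
$$

Running $T$ iterations takes $\Theta(T)$ communication rounds and $\Theta(NKT)$ oracle calls.

**Definition 1 (Admissible tuning).** A tuning is *admissible* if it is constant in time and

$$N\ge1,\qquad0<\beta\le1,\qquad0<\eta_x\le\eta_y\le1-\lambda,\qquad0\le\bar\eta_x\le\bar\eta_y\le1/N.$$

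It may depend on $\kappa$, $\varepsilon$, $A$, and $T$.

Both orderings are imposed in [1]. The bound in [1, Theorem 1] contains the term $\kappa\eta_y/(1-\lambda)$, so it is uninformative when $\eta_y>1-\lambda$.

**Definition 2 (Success).** A tuning *succeeds in $T$ iterations* if

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla P(x_{c,i})\|\le\varepsilon\quad\text{for every problem in }\mathcal P_\kappa.$$

We compare with the following upper bounds [1, Corollary 1]. Suppose $K\varepsilon\le\kappa(1-\lambda)$, and take $\beta=\eta_y=h$, $\eta_x=h/(2\kappa)$, $\bar\eta_x=\eta_x/N$, and $\bar\eta_y=\eta_y/N$ for a suitable $h\le1-\lambda$. This tuning succeeds with

$$T=\mathcal O\Big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\Big)\ \text{ if }N=\Big\lceil\frac{\kappa(1-\lambda)}{K\varepsilon}\Big\rceil,\qquad KT=\mathcal O(\kappa^3\varepsilon^{-3})\ \text{ if }N=1.\tag{3}$$

Assumption 4 gives $A_0\le10$ and $B_0=\mathcal O(\kappa/(1-\lambda))$ for the initial error terms of [1]. Hence (3) is uniform over $\mathcal P_\kappa$.

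## III. Hard Instance Development

This section describes the two main obstructions informally. The exact constructions appear in Appendix B.

### A. Self-sustained disagreement

Suppose half of the agents have the cost $Sw$ and the other half have $-Sw$, where $S$ and $w$ are scalar dual variables. The global cost is zero. Let the copies of $S$ be $\pm s$, and let the corresponding tracker entries be $\pm u$. If this sign pattern is an eigenvector of $A$ for $\lambda$, then (2) with $N=1$ becomes

$$s^+=\lambda(s+\eta_yv^s),\qquad u^+=\lambda(u+\eta_yv^w),\qquad(v^w,v^s)=\mathcal N(s,u).$$

This recursion has the fixed point $s=u=\lambda\eta_y/(\sqrt2(1-\lambda))$. Disagreement in $S$ shows every agent the same false slope in $w$. Moving along $w$ changes the local gradients in opposite directions, which keeps the trackers apart. The trackers in turn restore the disagreement in $S$.

Coupling $S$ to a dual variable of curvature $\nu$ turns this state into a permanent error of order $\kappa\eta_y/(1-\lambda)$ in $\nabla P$. The construction uses a flat dual direction, which the PL condition permits.

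### B. Rotation sustained by a lagging variable

On a bilinear game in the plane, the normalized GDA flow has circular orbits. Concavity in the dual variable $p$ damps them. We add a second dual variable $q$ that follows $p$, and make the cost lose concavity whenever $q$ lags behind. A rotating $p$ keeps $q$ behind, so the damping can be cancelled.

The resulting cost is PL with a constant of order $\eta_x/\eta_y$. It is exactly quadratic near the orbit, so the momentum parameter has no effect there.

## IV. Theoretical Analysis

The communication bounds use the following property of the network.

**Assumption 5 (Uniform slow mode).** We have $\lambda\ge1/2$, and there are unit vectors $\phi_1,\dots,\phi_K$ such that $\sum_ja_{kj}\phi_j=\lambda\phi_k$ for all $k$.

Summing over $k$ gives $\sum_k\phi_k=0$. Such vectors exist whenever $A$ is invariant under a transitive group of permutations. Indeed, the orthogonal projector $\Pi$ onto the $\lambda$-eigenspace then has rows of equal norm, and $A\Pi=\lambda\Pi$. This covers rings, tori, and hypercubes with invariant weights, including the ring simulated in [1].

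Throughout, $\kappa\ge C$ and $0<\varepsilon\le c$.

**Theorem 1 (Communication lower bound).** *Let Assumption 5 hold. For every admissible tuning, there is a problem in $\mathcal P_\kappa$ with exact oracles on which DiMA satisfies*

$$\|\nabla P(x_{c,i})\|\ge2\varepsilon\qquad\text{for all }\ 0\le i\le\frac{c\,\kappa^2\varepsilon^{-2}}{1-\lambda}.\tag{4}$$

*Moreover, an admissible tuning that succeeds in any number of iterations must satisfy*

$$\frac{\eta_x}{\eta_y}\le\frac C\kappa,\qquad\eta_y\le\frac{C(1-\lambda)\varepsilon}\kappa,\qquad(N-1)\bar\eta_y\le\frac{C\varepsilon}\kappa.\tag{5}$$

See Appendix C for the proof. Combining (3) and (4) gives the exact order.

**Corollary 1 (Standard gossip).** *Let Assumption 5 hold and $K\varepsilon\le\kappa(1-\lambda)$. The least number of rounds in which an admissible tuning succeeds is $\Theta\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$.*

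One might hope to do better by dropping normalization. Consider the recursion

$$
\begin{aligned}
u_{k,i}&=\sum_ja_{kj}\big(u_{j,i-1}+\nabla J_j(z_{j,i})-\nabla J_j(z_{j,i-1})\big),\\
z_{k,i+1}&=\sum_ja_{kj}\big(z_{j,i}+\operatorname{col}\{-\eta_xu^x_{j,i},\ \eta_yu^y_{j,i}\}\big),
\end{aligned}\tag{6}
$$

with $z_{k,-1}=z_{k,0}=z_0$ and $u_{k,-1}=\nabla J_k(z_0)$. This is the noiseless form of adapt-then-combine tracking with a recursive variance-reduced estimator.

**Theorem 2 (Unnormalized tracking).** *Let Assumption 5 hold. For all constant steps $0<\eta_x\le\eta_y\le1$, there is a problem in $\mathcal P_\kappa$ on which (6) satisfies (4).*

See Appendix D for the proof. We next turn to stochastic oracles.

**Theorem 3 (Oracle lower bound).** *Let $A=\mathbf 1\mathbf 1^\top/K$. If an admissible tuning of DiMA with $N=1$ succeeds in $T$ iterations, then $KT\ge c\,\kappa^3\varepsilon^{-3}$.*

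See Appendix E for the proof. By (3), this bound is tight when $K\varepsilon\le\kappa$.

The last result isolates the step ratio. Fix any $A$ and $N$. Run DiMA with exact oracles and $\beta=\eta_y=h$, $\eta_x=rh$, $\bar\eta_x=\eta_x/N$, $\bar\eta_y=\eta_y/N$. Call $r\in(0,1]$ *safe* for a problem if

$$\lim_{t\to\infty}\ \limsup_{h\to0}\ \frac1{\lceil t/h\rceil}\sum_{i<\lceil t/h\rceil}\|\nabla J(z_{c,i})\|=0.$$

By [1, Theorem 1 and Lemma 1], $r=1/(2\kappa)$ is safe for every problem in $\mathcal P_\kappa$.

**Theorem 4 (Step-size ratio).** *Let $0<r\le1$.*

- *(i) If $r\ge C/\kappa$, then $r$ is unsafe for some problem in $\mathcal P_\kappa$.*
- *(ii) If $r<(2\kappa)^{-1/2}$, then $r$ is safe for every problem in $\mathcal P_\kappa$ whose global cost is $\nu$-strongly concave in $y$.*
- *(iii) If $r>(\kappa-1)^{-1/2}$, then $r$ is unsafe for some such strongly concave problem.*

See Appendix F for the proof. We now discuss these results.

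**Hyperparameter selection.** The communication-optimal tuning in [1] has $\eta_x/\eta_y=\Theta(1/\kappa)$ and $\eta_y=\Theta((1-\lambda)\varepsilon/\kappa)$. By (5), each is as large as possible up to a constant.

**Local steps.** Theorem 1 is uniform in $N$. Thus, the saturation of the upper bound in [1] as $N$ grows is a property of the algorithm.

**PL versus strong concavity.** For ratios between $C/\kappa$ and $(2\kappa)^{-1/2}$, the same recursion is safe on all strongly concave problems and cycles on a PL problem.

### A. Proof sketch

Each of three instances restricts the tuning. The drift instance of Lemma 3 forces $\eta_y$ and the local displacement to be small. The rotating instance of Lemma 5 then forces $\eta_x\lesssim\eta_y/\kappa$. Together they give $\eta_x\lesssim(1-\lambda)\varepsilon/\kappa^2$. The long shallow slope of Lemma 2 finally requires $T\gtrsim1/(\varepsilon\eta_x)$.

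For Theorem 3, a persistent dual momentum error of order $\varepsilon/\kappa$ produces an error of order $\varepsilon$ in $\nabla P$. We create this error with gradient noise when $\beta$ is large and with Hessian noise when $\beta$ is small.

Theorem 4(ii) uses $V=r\|\nabla_xJ\|+\|\nabla_yJ\|$. The mixed second derivatives cancel in its time derivative. This function is analogous to the duality gap used for best-response dynamics in [11].

## V. Conclusion

We showed that the communication bound of DiMA with standard gossip is tight on transitive networks with $\lambda\ge1/2$, over all admissible tunings. Its oracle bound is tight for one local step and exact averaging. Improving these worst-case guarantees requires changing the algorithm or leaving this class of tunings.

Our complexity bounds do not cover accelerated mixing, time-varying steps, or game stationarity alone. The oracle lower bound with several local steps also remains open.

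## Appendix A: Notation

For an admissible tuning, define

$$\gamma=1-\lambda,\qquad r=\frac{\eta_x}{\eta_y},\qquad F=\frac{\lambda\eta_y}\gamma,\qquad\delta=\frac{(N-1)\bar\eta_y}2,\qquad E=F+\delta.$$

Then $E\le3/2$, and $\eta_y\le F$ when $\lambda\ge1/2$.

A bar over a state variable denotes its mean along a local trajectory, as in $\bar z_{k,i}=\frac1N\sum_{n<N}z_{k,i,n}$. In each of the blocks $x$ and $y$, the points $z_{k,i,n}$ with $n<N$ lie within $2\delta$ of $z_{k,i}$, and their mean lies within $\delta$.

We write $\iota=\sqrt{-1}$ and $\Delta f_i=f_{i+1}-f_i$. Oracles are exact except in Appendix E.

## Appendix B: Basic Lemmas

**Lemma 1 (Exact momentum).** *Suppose $J_k$ equals a quadratic $\widetilde J_k$ on an open set containing all $z_{k,j,n}$ with $-1\le j\le i$ and $n<N$. Then $m_{k,i}=\nabla\widetilde J_k(\bar z_{k,i})$ for every $\beta$.*

*Proof.* The identity holds at index $-1$. At index $j$, the Hessian correction in (2) equals $\nabla\widetilde J_k(\bar z_{k,j})-\nabla\widetilde J_k(\bar z_{k,j-1})$, and the averaged gradient equals $\nabla\widetilde J_k(\bar z_{k,j})$. Induction gives the claim. ∎

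**Lemma 2 (Long slope).** *There is a problem in $\mathcal P_\kappa$ on which $|P'(x_{c,i})|\ge2\varepsilon$ for all $i\le1/(8\varepsilon\eta_x)$ under (2), and for all $i\le1/(32\varepsilon^2\eta_x)$ under (6).*

*Proof.* Take $J_k=\frac12\sin(8\varepsilon x)-\frac12y^2$ and $z_0=0$. This problem lies in $\mathcal P_\kappa$ for $\varepsilon\le1/8$. If $|x|\le1/(8\varepsilon)$, then $|P'(x)|\ge4\varepsilon\cos1>2\varepsilon$. One iteration moves $x_{c,i}$ by at most $\eta_x$ under (2), and by at most $4\varepsilon\eta_x$ under (6). ∎

**Lemma 3 (Persistent drift).** *Let Assumption 5 hold. There is a universal $C_1$ with the following property. If $E\ge C_1\varepsilon\max\{\nu,r\}$, then on some quadratic problem in $\mathcal P_\kappa$, DiMA satisfies $|P'(x_{c,i})|\ge2\varepsilon$ for all $i\ge0$.*

*Proof.* **Step 1: The instance.** Put $\theta=10^{-4}$ and $C_1=\theta^{-9}$. Assume $\kappa\ge2\theta^{-3}$ and $\varepsilon\le\theta^6$. Define

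$$\ell=\theta^5,\qquad\mu=\max\{2\nu/\theta,\ \theta^2r\},\qquad G=\mu\max\{8E,\ 4\varepsilon\theta^{-6}\}.$$

These choices and the hypothesis on $E$ give

$$\mu\le\theta^2,\qquad\ell\eta_x\le\theta^3\mu\eta_y,\qquad8\mu E\le G\le\theta E/100.\tag{7}$$

Let $x,p,w$ be scalars and $y=(p,w,S)$, where $S$ lies in the space of the $\phi_k$. Take

$$J_k=\frac\theta2\Big[\ell xp-\frac\mu2p^2+\langle\phi_k,S\rangle(w+\theta p)\Big],$$

and start from $\ell x_0=-5G$, $p_0=0$, $w_0=E/\theta$, $S_0=0$.

The last term averages to zero. Hence $J$ is PL with constant $\theta\mu/2\ge\nu$, and $P(x)=\theta\ell^2x^2/(4\mu)$. Both initial gaps equal $25\theta G^2/(4\mu)$, which is below one because $G\le12\mu$. The initial gradient disagreement is $E/2<1$. The Hessians are constant with norm below one. The problem therefore lies in $\mathcal P_\kappa$.

It suffices to prove that $\ell x_{c,i}\le-G$ for all $i$, since then $|P'(x_{c,i})|\ge\theta\ell G/(2\mu)\ge2\varepsilon$.

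**Step 2: Reduction to scalars.** Normalization removes the factor $\theta/2$, so we drop it. Write $f=\ell x-\mu p$ and $\omega=w+\theta p$.

If the agents share $(x,p,w)$ and $S_k=s\phi_k$, then their primal gradient is $\ell p$ and their dual gradient is $(f+\theta s,\ s,\ \omega\phi_k)$. Since $\|\phi_k\|=1$, normalization preserves this form. Mixing fixes the shared components and multiplies the coefficient of $\phi_k$ by $\lambda$. Thus, the form persists throughout (2).

By Lemma 1, the dual tracker has coordinates

$$U_i=(g_i,\bar s_i,u_i),\qquad g_i=\bar f_i+\theta\bar s_i,\qquad u_i=\lambda(u_{i-1}+\bar\omega_i-\bar\omega_{i-1}),$$

where $u_{-1}=\bar\omega_{-1}=\omega_0$. With $(v_i^p,v_i^w,v_i^s)=\mathcal N(U_i)$, we obtain

$$
\begin{aligned}
x_{i+1}&=x_i-\eta_x\operatorname{sgn}\bar p_i,&p_{i+1}&=p_i+\eta_yv_i^p,\\
\omega_{i+1}&=\omega_i+\eta_y(v_i^w+\theta v_i^p),&s_{i+1}&=\lambda s_i+\gamma Fv_i^s.
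\end{aligned}
$$

To separate the effect of the local steps, define

$$\hat u_0=\lambda\omega_0,\qquad\hat u_{i+1}=\lambda\hat u_i+\gamma F(v_i^w+\theta v_i^p).$$

Then $|s_i|\le F$ and $|\hat u_i|\le E/\theta$. With $d_j=\bar\omega_j-\omega_j$, we also have

$$u_i-\hat u_i=\lambda d_i-\gamma\sum_{j=0}^{i-1}\lambda^{i-j}d_j.\tag{8}$$

We prove by induction that

$$-3\theta E\le f_i\le-4G,\qquad\omega_i\ge\omega_0-8E.\tag{9}$$

Always $|\Delta f_i|\le2\mu\eta_y$ and $|\Delta\omega_i|\le2\eta_y$. Let $i_0=\lceil1/\gamma\rceil$, so that $i_0\eta_y\le4F$. Since $f_0=-5G$, (7) gives (9) for all $i\le i_0$. Now fix $i\ge i_0$ and assume (9) at all indices $j\le i$.

**Step 3: Local trajectories.** At every local point of an iteration $j\le i$,

$$|s|\le2E,\qquad|f+\theta s|\le6\theta E,\qquad\omega\ge E/(2\theta).$$

Each normalized local dual direction therefore has $p$- and $w$-components of size at most $4\theta$, and $s$-component at least $0.9$. In particular, $|d_j|\le5\theta\delta$. Together with (8), this gives

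$$0.9\,\delta\le\bar s_j-s_j\le\delta,\qquad|g_j|\le6\theta E,\qquad|u_j-\hat u_j|\le10\theta E,\qquad\|U_j\|\le2E/\theta.\tag{10}$$

**Step 4: The disagreement persists.** We claim that

$$\bar s_i\ge E/10.\tag{11}$$

If $\delta>2F$, then $\bar s_i\ge0.9\delta-F\ge E/10$.

Otherwise $E\le3F$. For this step, measure $s,u,\hat u,g$ in units of $F$. By (10), we have $|g_j|\le0.01$, $|u_j-\hat u_j|\le0.01$, and $s_j\le\bar s_j\le s_j+2$. We show for $j\le i$ that

$$s_j+\hat u_j\ge0.9,\qquad\hat u_j\ge\tfrac16,\qquad s_j\ge\tfrac16(1-\lambda^j).\tag{12}$$

These inequalities hold at $j=0$. If they hold at $j$, then $\bar s_j,u_j\ge0$ and $\|U_j\|\le\bar s_j+u_j+0.01$. We check each inequality at $j+1$.

- Since $v_j^s+v_j^w\ge0.89/0.9>0.9+\theta$, the first inequality is preserved.
- If $\hat u_j\ge0.4$, then $\hat u_{j+1}\ge0.2-\theta>1/6$. Otherwise $\bar s_j\ge0.5$ and $u_j\le0.41$, so $v_j^w\ge0.5/0.92>1/6+\theta$. In both cases the second inequality is preserved.
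- If $s_j\ge0.4$, then $s_{j+1}\ge0.2$. Otherwise $u_j\ge0.49$ and $\bar s_j\le2.4$, so $v_j^s\ge0.49/2.9>1/6$. In both cases the third inequality is preserved.

Because $\lambda^i\le e^{-1}$, (12) gives $s_i\ge F/10$ in the original units. Now (10) yields (11).

**Step 5: Closing the induction.** By (10) and (11), $\bar s_i+\theta g_i>0$, so $\omega_{i+1}\ge\omega_i$. Moreover, $|\bar f_i-f_i|\le(\ell+\mu)\delta\le\theta E/40$.

If $f_i\ge-5G$, then (7) and (11) give $g_i\ge\theta E/40$. Hence $v_i^p\ge\theta^2/80\ge\theta^3$, and

$$\Delta f_i\le\ell\eta_x-\theta^3\mu\eta_y\le0.$$

If $f_i\le-2\theta E$, then $\bar s_i\le E$ gives $g_i\le-\theta E/40$, and the same argument yields $\Delta f_i\ge0$. Since $|\Delta f_i|\le G\le\theta E$ in every case, (9) holds at $i+1$.

**Step 6: The primal variable is trapped.** If $\ell x_i\ge-2G$, then $\mu p_i=\ell x_i-f_i\ge2G>\mu\delta$. Thus $\bar p_i>0$ and $x$ decreases. If $\ell x_i<-2G$, then $\ell x_{i+1}\le-2G+\ell\eta_x\le-G$. By induction, $\ell x_i\le-G$ for all $i$. ∎

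For the second construction, identify $\mathbb R^2$ with $\mathbb C$ and fix two smooth radial functions:

- $B_1\ge0$ has compact support and equals $(9-|p|^2)/2$ for $|p|\le2$.
- $B_2$ is nondecreasing in $|w|$, vanishes for $|w|\le1/4$, and equals one for $|w|\ge1/2$.

For $x\in\mathbb C$ and $y=(p,q)\in\mathbb C^2$, give every agent the cost

$$J=\ell\langle x,p\rangle-\mu\Big[\tfrac12|p|^2+\tfrac12|q-p|^2+(1+\alpha)B_1(p)B_2(q-p)\Big],\qquad\mu=c_0r,\quad\ell=c_0\tau.\tag{13}$$

This cost is invariant under a common rotation of $x,p,q$. On the region $\mathcal R=\{|p|<2,\ |q-p|>1/2\}$, it equals, up to a constant,

$$\widetilde J=\ell\langle x,p\rangle+\frac{\mu\alpha}2|p|^2-\frac\mu2|q-p|^2.$$

**Lemma 4 (A PL family).** *For every sufficiently small universal $c_0$, there is $C_2\ge1$ with the following property. If*

$$C_2/\kappa\le r\le1,\quad\alpha\in[0,1],\quad\tau\in[1,2],\quad|x_0|\le2r,\quad\|y_0\|\le2,$$

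*then (13) defines a problem in $\mathcal P_\kappa$. Moreover, $\|\nabla P(x)\|\ge c_0$ whenever $|x|\ge r$.*

*Proof.* The bracket in (13) has bounded second and third derivatives, uniformly in $\alpha$. Assumption 1 therefore holds for small $c_0$.

Put $t=\ell x/\mu-p$ and $w=q-p$. Completing the square gives $P(x)=\ell^2|x|^2/(2\mu)$ and

$$P-J=\mu\Big[\tfrac12|t|^2+\tfrac12|w|^2+(1+\alpha)B_1(p)B_2(w)\Big]\le C\mu(|t|^2+|w|^2),$$

where we used $B_2(w)\le16|w|^2$. The dual gradients satisfy

$$\nabla_qJ=-\mu\big[w+(1+\alpha)B_1\nabla B_2\big],\qquad\nabla_pJ+\nabla_qJ=\mu\big[t-(1+\alpha)B_2\nabla B_1\big].$$

Since $\nabla B_2(w)$ is a nonnegative multiple of $w$, the first identity gives $\mu|w|\le|\nabla_qJ|$. Since $B_2(w)\le4|w|$, the second then gives $\mu|t|\le C\|\nabla_yJ\|$. Hence $P-J\le C\|\nabla_yJ\|^2/\mu$, which is Assumption 3 for large $C_2$.

Both initial gaps are at most $Cc_0\le1$. Finally, $\|\nabla P(x)\|=c_0\tau^2|x|/r$. ∎

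**Lemma 5 (Rotating orbit).** *There is a universal $c_1>0$ with the following property. If $C_2/\kappa\le r\le1$, $\eta_y\le c_1$, and $\delta\le c_1r$, then on some problem in $\mathcal P_\kappa$, DiMA satisfies $\|\nabla P(x_{c,i})\|\ge c_0$ for all $i$ and every mixing matrix.*

*Proof.* We use (13). The agents are identical, so mixing has no effect and each tracker equals the momentum.

Given $\zeta=(\psi,d_x,d_p,d_q)\in\mathbb R\times\mathbb C^3$ near zero, set $\chi=e^{\iota\psi/2}$ and

$$p=1,\qquad q=\frac{1+d_p-d_q}{1+\iota\chi},\qquad x=\iota\chi^{-1}r\|y\|\,\mathcal N(1+d_p).\tag{14}$$

Let the real numbers $\tau,\alpha$ solve the complex equation

$$\tau\,(x/r+d_x)+\alpha\,(1+d_p)=\iota\chi\,(1+q).\tag{15}$$

At $\zeta=0$ this real linear system is nonsingular, and

$$q=\frac{1-\iota}2,\qquad\frac xr=\iota\sqrt{3/2},\qquad\tau=\sqrt{3/2},\qquad\alpha=\frac12.\tag{16}$$

Thus $(q,x/r,\tau,\alpha)$ is a continuous function of $\zeta$ near zero, and this function does not depend on $r$. Choose $c_1\le1/100$ so that, on the box where every entry of $\zeta$ has modulus at most $2c_1$,

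$$\tau\in[1,2],\qquad\alpha\in[0,1],\qquad\|y\|\le2,\qquad|q-p|\ge0.6.$$

Run the local steps from $z=(x,y)$ on the cost with parameters $(\tau,\alpha)$. The local dual points lie within $0.02$ of $y$. They stay in $\mathcal R$, and neither block gradient vanishes there. Hence

$$\zeta\longmapsto\Big(2\arcsin\frac{\eta_y}{2\|y\|},\ \frac{\bar x-x}r,\ \bar p-p,\ \bar q-q\Big)$$

is continuous and maps the box into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, (14) and (15) give

$$\nabla_x\widetilde J(\bar z)=\ell(1+d_p),\qquad\nabla_y\widetilde J(\bar z)=\mu\iota\chi\,y,\qquad e^{\iota\psi}-1=\iota\chi\,\eta_y/\|y\|.$$

Take $z_0=z$. By Lemma 1, the first outer step maps $y$ to $y+\eta_y\iota\chi y/\|y\|=e^{\iota\psi}y$. It maps $x$ to $x-\eta_x\mathcal N(1+d_p)=e^{\iota\psi}x$. Rotation invariance and Lemma 1 then give $z_{k,i}=e^{\iota i\psi}z_0$ by induction. Since $r\le|x_0|\le2r$, Lemma 4 completes the proof. ∎

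## Appendix C: Proof of Theorem 1

Take $\varepsilon\le\min\{c_0/2,\ c_1/C_1\}$ and distinguish three cases.

*Case 1: $E\ge C_1\varepsilon\max\{\nu,r\}$.* Lemma 3 gives $\|\nabla P(x_{c,i})\|\ge2\varepsilon$ for all $i$.

*Case 2: $E<C_1\varepsilon\max\{\nu,r\}$ and $r\ge C_2\nu$.* Then $\eta_y,\delta\le E\le c_1r$. Lemma 5 gives the same conclusion for all $i$.

*Case 3: $E<C_1\varepsilon\max\{\nu,r\}$ and $r<C_2\nu$.* Then $E\le C_1C_2\varepsilon\nu$. Since $\eta_y\le2\gamma F$, the three inequalities in (5) hold, and

$$\eta_x=r\eta_y\le2C_1C_2^2\,\gamma\varepsilon/\kappa^2.$$

Lemma 2 now gives (4).

A tuning can succeed only in Case 3, which proves the second assertion. ∎

## Appendix D: Proof of Theorem 2

In this appendix, set $r=\sqrt{\eta_x/\eta_y}$.

*Case 1: $\eta_y\ge12\gamma$.* Take $y=(w,S)$, $\omega=w-x/2$, and

$$J_k=\tfrac1{16}x^2+\tfrac14\langle\phi_k,S\rangle\,\omega,\qquad x_0=\tfrac12,\quad S_0=0,\quad\omega_0=1/\lambda.$$

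Then $J=P=x^2/16$, and the problem lies in $\mathcal P_\kappa$. As in Lemma 3, $S_{k,i}=s_i\phi_k$, and the $S$-component of the tracker has the form $u_i\phi_k/4$, with $u_0=1$. Put $a=\eta_x/8$ and $b=\eta_y/4$, so that $a\le b/2$ and $b\ge3\gamma$. Recursion (6) becomes

$$x^+=x+a(s-x),\qquad s^+=\lambda(s+bu),\qquad u^+=\lambda\big(u+bs-\tfrac a2(s-x)\big).$$

All three variables stay nonnegative, and

$$s^++u^+\ge\lambda\big(1+\tfrac34b\big)(s+u)\ge s+u.$$

Hence $u\ge1-s$. Using $\lambda b\ge\gamma$, we get $\frac12-s^+\le\lambda(1-b)(\frac12-s)$, so $\frac12-s_i\le\frac12(1-b)^i$. It follows that

$$\tfrac12-x_i\le\frac a2\sum_{j\ge0}(1-b)^j\le\tfrac14.$$

Thus $P'(x_i)\ge1/32$ for all $i$.

*Case 2: $r\ge C_2/\kappa$.* Use (13). Define a small $\psi>0$ by $2\sin(\psi/2)=\eta_y\mu\le c_0$, and put $\chi=e^{\iota\psi/2}$. Take

$$p_0=1,\qquad q_0=\frac1{1+\iota\chi},\qquad x_0=\iota\chi^{-1}r\tau,\qquad\text{where }\ \iota\chi^{-1}\tau^2+\alpha=\iota\chi(1+q_0).$$

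If $c_0$ was fixed small enough, these parameters are close to (16). Then Lemma 4 applies and $y_0\in\mathcal R$.

At $z_0$, we have $\nabla_xJ=\ell$ and $\nabla_yJ=\mu\iota\chi y_0$. Also, $e^{\iota\psi}-1=\iota\chi\eta_y\mu$ and $(e^{\iota\psi}-1)x_0=-\eta_x\ell$. Therefore $z_{k,i}=e^{\iota i\psi}z_0$, and $\|\nabla P(x_{c,i})\|\ge c_0$ for all $i$.

*Case 3: Neither condition holds.* Then $\eta_x=r^2\eta_y\le12C_2^2\gamma/\kappa^2$, and Lemma 2 gives (4). ∎

## Appendix E: Proof of Theorem 3

**Step 1: Restrictions from exact oracles.** Lemma 2 gives $T\ge1/(8\varepsilon\eta_x)$.

Next consider $J_k=xy/8-y^2/4$, started at $(3\eta_y/2,\ \eta_y/2)$. DiMA alternates between this point and $(3\eta_y/2-\eta_x,\ -\eta_y/2)$. At both points, $P'(x)=x/32\ge\eta_y/64$. Hence $\eta_y\le64\varepsilon$.

Lemma 5 with $\delta=0$ now gives $r\le C_2\nu$. Set $h=\kappa\eta_x$. For small $\varepsilon$,

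$$h\le C_2\eta_y\le\tfrac12,\qquad T\ge1/h\ge2.$$

Define $\varrho=1/2016$, $\ell=1/(4C_2)$, and $G=64\varepsilon\nu/(\varrho\ell)$. Then

$$\ell\eta_x\le\nu\eta_y/4,\qquad\nu\eta_y\le\varrho G.\tag{17}$$

Suppose, for a contradiction, that $KT<c\kappa^3\varepsilon^{-3}$. The bound $T\ge1/(8\varepsilon\eta_x)$ then yields

$$KG^2\le c'h,\tag{18}$$

where $c'$ can be made as small as needed by decreasing $c$.

Take $J_k=\ell xy-\nu y^2/2$ with $\ell x_0=-3G$ and $y_0=0$. The initial gaps are below one, and $P'(x)=\ell^2x/\nu$. The noise will depend only on $y$, so the primal momentum is exact. Write $f_i=\ell x_i-\nu y_i$, and let $e_i$ be the error of the averaged dual momentum. All agents follow

$$x_{i+1}=x_i-\eta_x\operatorname{sgn}y_i,\qquad y_{i+1}=y_i+\eta_y\operatorname{sgn}(f_i+e_i).$$

Let $\mathcal F_i$ be generated by the samples up to iteration $i$. Write $\overline{\mathbb P}$ for probability averaged over $0\le i<T$.

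**Step 2: A slowly varying error reaches the primal variable.** Suppose an adapted, square-integrable process $\hat e_i$ satisfies $\hat e_0\le3G$ and the following conditions, with (a) and (b) holding for all $i<T$:

- (a) $\mathbb P(e_i<\hat e_i)\le\varrho$;
- (b) $\mathbb E\big|\mathbb E[\Delta\hat e_i\mid\mathcal F_i]\big|+\mathbb E(\Delta\hat e_i)^2/G\le\varrho\ell\eta_x$;
- (c) $\overline{\mathbb P}(\hat e_i\ge3G)\ge1/72$.

We show that the tuning then fails. Let $\Lambda(t)=0$ for $t\le0$ and $\Lambda'(t)=\min\{t/G,1\}$ for $t>0$. Then $\Lambda\ge0$ and

$$\Lambda(t+a+b)\le\Lambda(t)+\Lambda'(t)(a+b)+(a^2+b^2)/G.\tag{19}$$

Put $Y_i=f_i+\hat e_i$, so that $Y_0\le0$. By (17), $|\Delta f_i|\le\frac54\nu\eta_y$. Moreover, $\Delta f_i\le-\frac34\nu\eta_y$ whenever $Y_i>0$ and $e_i\ge\hat e_i$. Therefore

$$\Lambda'(Y_i)\Delta f_i\le\nu\eta_y\big(-\tfrac34\mathbf 1\{Y_i\ge G\}+2\cdot\mathbf 1\{e_i<\hat e_i\}\big).$$

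Apply (19), take expectations, and sum over $i$. Conditions (a), (b), and (17) give

$$\tfrac34\overline{\mathbb P}(Y_i\ge G)\le\big(2+\tfrac{25}{16}+\tfrac14\big)\varrho,$$

so $\overline{\mathbb P}(Y_i\ge G)\le6\varrho$.

Next put $X_i=\ell x_i+\hat e_i-G$, so that $X_0<0$. If $X_i>0$ and $Y_i<G$, then $\nu y_i=X_i+G-Y_i>0$. Hence

$$\Lambda'(X_i)\,\ell\Delta x_i\le\ell\eta_x\big(-\mathbf 1\{X_i\ge G\}+2\cdot\mathbf 1\{Y_i\ge G\}\big).$$

The same summation gives $\overline{\mathbb P}(X_i\ge G)\le14\varrho=1/144$. If $X_i<G$ and $\hat e_i\ge3G$, then $\ell x_i\le-G$. By (c),

$$\frac1T\sum_{i<T}\mathbb E|P'(x_i)|\ge\frac{\ell G}{144\,\nu}>\varepsilon.$$

It remains to construct noise for which (a)–(c) hold.

**Step 3: The case $\beta\ge h$.** We use skewed noise, a known obstruction for sign-based updates [12]. Let $Q_k=J+\xi y$, where $\xi=4G-b/(4G)$ and $b$ is Bernoulli with mean $16G^2$. The noise has mean zero and variance at most one.

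The error $e_i$ is a convex combination of the noise values from iterations $-1,\dots,i$. Let $W=\lceil h^{-1}\log(8/\varrho)\rceil\le11/h$. The iterations up to $i-W$ have total weight at most $(1-\beta)^W$. Their contribution to $4G-e_i$ is nonnegative and has mean at most $4G(1-\beta)^W$. The later iterations contribute nothing unless one of their samples has $b=1$.

A union bound, Markov's inequality, and (18) give

$$\mathbb P(e_i<3G)\le16G^2KW+4(1-\beta)^W\le176c'+\varrho/2\le\varrho.$$

Thus $\hat e_i\equiv3G$ satisfies (a)–(c).

**Step 4: The case $\beta<h$.** Let $Q_k=J+aG^2\sin(y/G+\xi)$, with $\xi$ uniform on $[0,2\pi]$ and $a\in(0,1]$ chosen below. Assumption 2 holds, and $|e_0|\le G$. With $\vartheta_{k,i}=y_i/G+\xi_{k,i}$ and $y_{-1}=y_0$,

$$e_i=(1-\beta)e_{i-1}+\frac aK\sum_k\big[\beta G\cos\vartheta_{k,i}-(1-\beta)(y_i-y_{i-1})\sin\vartheta_{k,i}\big].$$

Given $\mathcal F_{i-1}$, the phases are independent and uniform modulo $2\pi$. Hence $f_i+e_i\ne0$ almost surely, and $|y_{i+1}-y_i|=\eta_y$.

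For $i\ge1$, the innovations are therefore i.i.d. copies of $\frac{aR}K\sum_k\cos\vartheta_k$, where

$$R^2=\beta^2G^2+(1-\beta)^2\eta_y^2\ge\eta_y^2/4.$$

Their variance is $v=a^2R^2/(2K)$. Let $n=\min\{T,1/\beta\}\ge1/h$, and choose $a$ so that $nv=256G^2$. By (18), $a^2\le2048\,c'C_2^2\le1$, as required.

Put $Z_i=e_i-(1-\beta)^ie_0$. Since $(1-\beta)^n\ge1/4$, the variance $\mathbb EZ_i^2=v\sum_{j<i}(1-\beta)^{2j}$ satisfies

$$\mathbb EZ_i^2\le256G^2\quad(i\le T),\qquad\mathbb EZ_i^2\ge32G^2\quad(i\ge T/2).$$

The variable $Z_i$ is a sum of independent symmetric terms of kurtosis $3/2$, so $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Z_i\ge4G)\ge1/24$ for $i\ge T/2$. At least $T/3$ indices below $T$ are of this kind. Thus $\hat e_i=e_i$ satisfies (c), and (a) is trivial.

Finally, $\mathbb Ee_i^2\le(17G)^2$. The left side of (b) is therefore at most

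$$17hG+289h^2G+256hG\le418\,\kappa G\,\eta_x.$$

Since $\kappa G=64\varepsilon/(\varrho\ell)$, condition (b) holds for small $\varepsilon$. Both cases contradict success. ∎

## Appendix F: Proof of Theorem 4

**The limiting dynamics.** Fix $t$. In this paragraph, constants may depend on $A$.

Model disagreement contracts by $\lambda$ and receives an $\mathcal O(h)$ input. Hence $z_{k,i,n}=z_{c,i}+\mathcal O(h)$ and $z_{k,i,n}-z_{k,i-1,n}=\mathcal O(h)$. The error $m_{k,i}-\frac1N\sum_n\nabla J_k(z_{k,i,n})$ starts at zero, contracts by $1-h$, and receives a Taylor remainder of size $\mathcal O(h^2)$. It is therefore $\mathcal O(h)$, and so is $m_{k,i}-m_{k,i-1}$. The tracking recursion now gives

$$u_{k,i}=\nabla J(z_{c,i})+\mathcal O(h+\lambda^{i+1}).$$

Interpolate the points $z_{c,i}$ linearly at times $ih$. These paths are uniformly Lipschitz. Every sequence $h\to0$ thus has a subsequence along which the paths converge uniformly on $[0,t]$ and their velocities converge weakly. Write $g_x=\nabla_xJ$ and $g_y=\nabla_yJ$ along a limit path. The inequality $\langle\mathcal N(u),g\rangle\ge\|g\|-2\|u-g\|$ passes to the limit after integration. It shows that, almost everywhere,

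$$\dot x=-rv_x,\quad\dot y=v_y,\quad\|v_x\|,\|v_y\|\le1,\quad\langle v_x,g_x\rangle=\|g_x\|,\quad\langle v_y,g_y\rangle=\|g_y\|.\tag{20}$$

Along the subsequence, the average in the definition of safety converges to $\frac1t\int_0^t\|\nabla J\|$.

Let $V=r\|g_x\|+\|g_y\|$. A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $\dot V=r\langle v_x,\dot g_x\rangle+\langle v_y,\dot g_y\rangle$ almost everywhere. Substituting (20) cancels the mixed derivatives and leaves

$$\dot V=-r^2\,v_x^\top\nabla^2_{xx}J\,v_x+v_y^\top\nabla^2_{yy}J\,v_y.\tag{21}$$

**Part (i).** For $r\ge C_2/\kappa$, take (13) with $p_0=1$ and the values in (16). Then $g_x=\ell p$, $g_y=\mu\iota y$, and $x=\iota r\|y\|p$ at $z_0$ and at all its rotations. The path $z(s)=e^{\iota s/\|y_0\|}z_0$ therefore solves (20). Both block gradients are nonzero on this path, so the dynamics are locally Lipschitz near it and the solution is unique. Along it, $\|\nabla J\|\ge\ell\ge c_0$.

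**Part (ii).** Let $I=\mathbf 1\{g_y\ne0\}$. Smoothness, strong concavity, and (21) give $\dot V\le r^2-\nu I$. Moreover,

$$\dot J=\|g_y\|-r\|g_x\|=2\|g_y\|-V\le2VI-V.$$

The potential $\Phi=J+\kappa V^2$ therefore satisfies

$$\dot\Phi\le2VI-V+2\kappa V(r^2-\nu I)=-(1-2\kappa r^2)\,V.$$

Assumption 3 gives $\Phi\ge J+\kappa\|g_y\|^2\ge P\ge P^\star$. Since $\|\nabla J\|\le V/r$, every limit path obeys

$$\frac1t\int_0^t\|\nabla J\|\le\frac{\Phi(0)-P^\star}{r(1-2\kappa r^2)\,t}.$$

The right side tends to zero as $t\to\infty$.

**Part (iii).** Put $a=\nu/r^2$, so that $a+\nu<1$. Take

$$J_k=-\frac a2x^2+\ell xy-\frac\nu2y^2.$$

At $\ell=\nu/r$, the Hessian has eigenvalues $0$ and $-(a+\nu)$. Choose $\ell$ slightly larger. The Hessian then has norm below one and is invertible, and $P=\frac12(\ell^2/\nu-a)x^2\ge0$. A small $z_0\ne0$ gives a problem in $\mathcal P_\kappa$ with $V(0)>0$.

If $V>0$ and $g_x=0$, then $|v_y|=1$. In that case $\dot g_x=arv_x+\ell v_y\ne0$, because $\ell>ar$. This can happen only on a null set of times. Thus $|v_x|=1$ almost everywhere while $V>0$, and (21) gives

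$$\dot V=\nu(v_x^2-v_y^2)\ge0.$$

Hence $\|\nabla J\|\ge V(0)/2$ at all times, and $r$ is unsafe. ∎
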